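\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\Z{\mathcal{Z}}
\def\cH{\mathcal{H}}
\def\E{\mathbb{E}}
\def\far{\mathrm{FAR}}
\def\frr{\mathrm{FRR}}
\def\roc{\mathrm{ROC}}
\def\wroc{\mathrm{WROC}}

\title{Assessing Fairness over All Subgroups:\\ A Transfer Principle for Similarity Scoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fairness of a face recognition system is usually assessed on a few groups labelled in advance. We show that it can be assessed on all groups at once, with no labels and no restriction on their complexity, at a polylogarithmic cost in statistical accuracy. With high probability, every partition of an evaluation dataset, even one chosen after seeing the scores, has a counterpart in the population with nearly the same group sizes and nearly the same error rates at all thresholds. The converse also holds. If sizes are reproduced up to a relative error $\gamma$, a rate $p$ of a group of $k$ identities is reproduced up to $\sqrt{p/k}+1/(\gamma k)$, times logarithmic factors. Both terms are necessary. This yields distribution-free simultaneous confidence bands for the worst-group false acceptance rate and ROC curve. Applied to graphs, it gives a fully tolerant tester for independent sets of relative size $\rho$ that samples $\widetilde O(\rho^3/\varepsilon^2)$ vertices, and a colorability tester that samples $\widetilde O(1/\varepsilon)$ vertices for any number of colors.
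\end{abstract}

\section{Introduction}

A Face Recognition (FR) system is considered fair when its error rates are about the same for all groups of users. In practice, one computes the false acceptance rate (FAR) and the false rejection rate (FRR) of each group on an evaluation dataset and compares them. \citet{CC} showed that sampling noise can reverse conclusions drawn from empirical rates, and proposed a recentered bootstrap to quantify this noise for ROC curves and fairness metrics. Their guarantees concern one sensitive attribute, which is fixed and observed.

A user or a regulator would like to know more: whether \emph{any} sizeable group is poorly served. A system can have equal rates for men and women and still confuse the members of a small community for which no label was recorded. An auditor can search the dataset for such a community, but the search may find patterns that are only noise. Among $K$ identities there are $\binom Kk$ subsets of size $k$, while the distribution-free probability of a deviation $x$ for a single group is only $e^{-ckx^2}$. A union bound is therefore useless. Moreover, a subset of the dataset does not specify any group of the population to which it could be compared.

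We prove that such a group always exists. However the subset was selected, some group of the population has nearly the same relative size and nearly the same FAR and FRR curves. Allowing, say, a $1\%$ error on the size, the curves agree as closely as Bernstein's inequality would guarantee for a group fixed in advance, up to logarithmic factors.

{\bf Related works.} Confidence intervals for the error rates of a given population or group are studied by \citet{CC} and \citet{FPP}. In ordinary classification, one can audit a class of groups of limited complexity \citep{KNRW,Cherian}, or all groups of a given size \citep{Hashimoto}. In the latter case the worst group simply consists of the observations with the largest losses. No such reduction is available for the FAR. It is quadratic in the group, and finding the worst group is a densest subgraph problem.

The closest mathematical results belong to graph property testing, where partitions of a sample have been compared with partitions of the whole graph since \citet{GGR}; see also \citet{AVKK} and \citet{SS}. \citet{BK}, \citet{He} and \citet{BW} recently obtained the optimal additive error $K^{-1/2}$ for the normalized maximum cut, the last of these also for dense constraint satisfaction problems. An error of this order becomes $K^{3/2}/k^2$ on the FAR of a group of size $k$. This is uninformative for $k\le K^{3/4}$, and does not decrease with the FAR. Our bounds address small groups and small rates, and lose logarithmic factors in the dense regime of those papers.

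For small sets, \citet{BS} used the container method to test for an independent set of relative size $\rho$ with $\widetilde O(\rho^3/\varepsilon^2)$ vertices. This is optimal up to logarithms \citep{FLS}. With the same sample size up to logarithms, \citet{Seth} distinguishes distance $\varepsilon$ from distance of order $\varepsilon/\log^4(1/\varepsilon)$, and leaves the fully tolerant case open.

{\bf Contributions.} We prove \textit{(i)} a transfer theorem between dataset and population. It holds for all partitions and thresholds simultaneously, and its error depends on each group's own size and rates. We deduce \textit{(ii)} guarantees for fairness metrics of attributes selected from the data, and confidence bands for the worst group. We show that \textit{(iii)} the bounds are optimal up to logarithms, including a trade-off between accuracy on the size of a group and accuracy on its FAR. Finally, we obtain \textit{(iv)} fully tolerant testers for independent sets and colorability.

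{\bf Organization of the paper.} Section~\ref{sec:background} sets out the framework. Section~\ref{sec:main} states the transfer theorem, its statistical consequences and the lower bounds. Section~\ref{sec:graphs} treats graphs. All proofs are in Appendix~\ref{app}.

\section{Background and Preliminaries}\label{sec:background}

We write $\mu(g)=\int g\,d\mu$, $[M]=\{1,\ldots,M\}$, and $\wedge,\vee$ for minimum and maximum. The indicator of an event is $\mathbb I\{\cdot\}$ and the unit mass at $z$ is $\delta_z$. The letters $C,C_1,C_2,\ldots$ denote universal constants, and $C$ may change from line to line.

\subsection{Similarity Scoring - Dataset and Population}

A \emph{record} $z$ consists of an identity and between $2$ and $m$ of its images. Records form a measurable space $\Z$. The evaluation dataset $\mathcal D$ is made of $K\geq2$ independent records $Z_1,\ldots,Z_K$. We set
\[
P=\frac1K\sum_{i=1}^K\mathrm{Law}(Z_i),\qquad P_K=\frac1K\sum_{i=1}^K\delta_{Z_i}.
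\]
This covers identities drawn at random from a population. It also covers the multi-sample design of \citet{CC}, in which identities are fixed and only images are random. We call $KP_K$ the \emph{dataset} and $KP$ the \emph{population}. Both measures have mass $K$. Throughout, $(\mu,\mu')$ denotes these two measures \emph{in either order}.

Let $s$ be a fixed symmetric, measurable, real-valued similarity function on pairs of images. Let $h_t(z,z')$ be the proportion of pairs, with one image from $z$ and one from $z'$, whose score exceeds $t$. Let $r_t(z)$ be the proportion of pairs of distinct images of $z$ whose score is at most $t$. We make no other assumption on $s$ or $P$.

\subsection{ROC Analysis - Groups, Attributes and Fairness Metrics}

A \emph{group} is any measurable function $f:\Z\to[0,1]$, where $f(z)$ is the probability that record $z$ belongs to the group. Every subset of the dataset defines a group, after averaging over identical records if there are any. An \emph{attribute} is a list of groups $(f_1,\ldots,f_M)$ with $\sum_af_a=1$.

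The \emph{size} of $f$ under $\mu$ is $\mu(f)$. For groups $f,g$ of positive size, set
\[
\frr^\mu_f(t)=\frac{\mu(fr_t)}{\mu(f)},\qquad
\far^\mu_{f,g}(t)=\frac{\iint h_t(z,z')f(z)g(z')\,d\mu(z)d\mu(z')}{\mu(f)\mu(g)} .
\]
We write $\far^\mu_f=\far^\mu_{f,f}$ and, for $\alpha>0$,
\[
\roc^\mu_f(\alpha)=\inf\{\frr_f^\mu(t):\ \far^\mu_f(t)\le\alpha\}.
\]

\begin{remark}{\sc (Diagonal terms)}
On the dataset, $\far^\mu_f$ is a $V$-statistic. In a group of size $k$, comparisons of an identity with itself have total weight at most $1/k$. Removing them only affects the constants below.
\end{remark}

{\bf Fairness metrics.} The max-min ratio of an attribute is its largest group rate divided by the smallest. The max-geomean ratio divides by the geometric mean instead. Each has a FAR and a FRR version. When no attribute is specified, we consider the worst-group quantities
\[
\Phi^\mu_k(t)=\sup_{f:\,\mu(f)\ge k}\far^\mu_f(t),\qquad
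\wroc^\mu_k(\alpha)=\sup_{f:\,\mu(f)\ge k}\roc^\mu_f(\alpha).
\]
For the population, the suprema run over all groups that make up a fraction at least $k/K$ of it. We abbreviate $\Phi_k=\Phi_k^{KP}$ and $\widehat\Phi_k=\Phi_k^{KP_K}$.

\section{All Subgroups at Once - Assessing Uncertainty}\label{sec:main}

\subsection{Statistical Inference - Transfer Theorem}

Fix $\delta\in(0,1)$ and let
\[
\Lambda=C_1(\log K)^4\log(Km/\delta),
\]
where $C_1$ is a sufficiently large universal constant. For a size $k$ and a tolerance $\gamma$, define
\[
\epsilon_{k,\gamma}(p)=\sqrt{\frac{\Lambda p}{k}}+\frac{\Lambda}{\gamma k}.
\]
We write $p\approx_{k,\gamma}p'$ when $|p-p'|\le\epsilon_{k,\gamma}(p\wedge p')$.

\begin{theorem}\label{thm:main}{\sc (Transfer of attributes)}
With probability at least $1-\delta$, the following holds for both orders of $(\mu,\mu')$, all $\gamma\in(0,1/2]$, all $M\le K$ and all attributes $(f_1,\ldots,f_M)$. Put $k_a=\mu(f_a)$. There exist groups $f_1',\ldots,f_M'$ with $1-\gamma\le\sum_af'_a\le1$ everywhere such that, whenever $k_a\wedge k_b\ge\Lambda/\gamma^2$, and for all $t\in\mathbb R$,
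\begin{gather*}
(1-\gamma)k_a\le\mu'(f_a')\le k_a,\\
\frr^{\mu'}_{f'_a}(t)\approx_{k_a,\gamma}\frr^\mu_{f_a}(t),\qquad
\far^{\mu'}_{f'_a,f'_b}(t)\approx_{k_a\wedge k_b,\gamma}\far^\mu_{f_a,f_b}(t).
\end{gather*}
\end{theorem}

The proof is in~\ref{app:main}. With $\mu$ the dataset, the theorem says that any disparity found in the data is present in the population, up to the stated error. With $\mu$ the population, it says that any disparity in the population is visible in the data. The same groups $f'_a$ serve for all thresholds, so the threshold may also be chosen from the data.

The number of groups enters only through their sizes. For constant $\gamma$, the result applies to groups of polylogarithmic size and gives a small relative error as soon as $kp\gg\Lambda$. For $\gamma=\sqrt{\Lambda/k}$, the relative error on the size and the additive error on every rate are at most $2\sqrt{\Lambda/k}$.

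Theorem~\ref{thm:main} follows from a general statement about counts. Let $\cH$ be a fixed finite family of measurable kernels $H:\Z\times\Z^d\to[0,1]$, and put $\nu=K(P+P_K)$. A \emph{test function} is a function
\[
g(z)=\int H(z,y)\,dc(y),
\]
where $H\in\cH$ and $c$ is a measure on $\Z^d$ with mass at most $1$ and $c\le\nu^{\otimes d}$. Test functions may depend on the data. For example, $g(z)$ can be the rate at which $z$ matches an arbitrary subset of the dataset.

\begin{theorem}\label{thm:counts}{\sc (Transfer of counts)}
Let $\Lambda_1=C_2(\log K)^4\log(K^{d+1}|\cH|/\delta)$. With probability at least $1-\delta$, the following holds for both orders of $(\mu,\mu')$, all $\gamma\in[1/K,1/2]$ and all $M\le K$. For every decomposition $\mu=A_1+\cdots+A_M$ into nonnegative measures, there are nonnegative measures $B_1,\ldots,B_M$ with
\[
(1-\gamma)\mu'\le B_1+\cdots+B_M\le(1+\gamma)\mu'
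\]
such that, for every $a\in[M]$ and every test function $g$,
\begin{equation}\label{eq:counts}
|A_a(g)-B_a(g)|\le\sqrt{\Lambda_1\big(A_a(g)\wedge B_a(g)\big)}+\Lambda_1/\gamma .
\end{equation}
\end{theorem}

Since~\eqref{eq:counts} covers test functions built from the $A_a$ and from the $B_a$ themselves, the two arguments of a FAR can be transferred one after the other.

{\bf Method.} The proof, given in~\ref{app:counts}, does not enumerate partitions. By minimax duality, a partition that cannot be transferred is witnessed by a mixture of test functions, as in proofs of the dense model theorem \citep{Gowers,RTTV}. We approximate the mixture by sampling from it. This is Maurey's method, used for voting classifiers by \citet{SFBL} and, with variance terms, by \citet{KP}. The approximations are chained across scales, in the spirit of \citet{AB} and \citet{SST}. Dependence on the data is handled by an exchangeable reference measure \citep{Catoni}. The steps specific to our problem are Lemmas~\ref{lem:approx} and~\ref{lem:key}. The first bounds the approximation error at a record by the variance of the single group to which the mixture assigns it. The second absorbs that variance. Together they make the error depend on each group's own counts.

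\subsection{Fairness Metrics and Worst Groups - Confidence Regions}

The next two results, proved in~\ref{app:cor}, hold on the event of Theorem~\ref{thm:main} and for both orders of $(\mu,\mu')$.

\begin{corollary}\label{cor:metrics}{\sc (Attributes selected from the data)}
Let $0<\gamma\le1/4$. For every attribute $(f_a)$ with at most $K$ groups there is an attribute $(f''_a)$ such that
\[
e^{-6\gamma}\le\far^{\mu'}_{f''_a}(t)\big/\far^\mu_{f_a}(t)\le e^{6\gamma}
\quad\text{whenever}\quad \mu(f_a)\,\far^\mu_{f_a}(t)\ge\Lambda/\gamma^2,
\]
and likewise for the FRR. The sizes of these groups agree within a factor $1/(1-\gamma)$. If all groups meet the condition at $t$, the max-min and max-geomean ratios of the two attributes agree within a factor $e^{12\gamma}$.
\end{corollary}

\begin{corollary}\label{cor:bands}{\sc (Worst-group bands)}
For all $k\in[1,K]$,
\begin{equation}\label{eq:band}
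\sup_{t\in\mathbb R}\Big|\sqrt{\widehat\Phi_k(t)}-\sqrt{\Phi_k(t)}\Big|\le2\sqrt{\Lambda/k}.
\end{equation}
Moreover, let $\gamma\le1/2$ and $\Lambda/\gamma^2\le k\le K$, and write $p^+=p+\epsilon_{k,\gamma}(p)$. Then, for all $\alpha>0$,
\begin{equation}\label{eq:rocband}
\wroc^\mu_k(\alpha^+)\le\big(\wroc^{\mu'}_{(1-\gamma)k}(\alpha)\big)^+ .
\end{equation}
\end{corollary}

The two orders in~\eqref{eq:rocband} give the upper and lower sides of a confidence band for the worst-group ROC curve. Computing $\widehat\Phi_k(t)$ exactly is NP-hard in general, since it contains the clique problem. Validity does not require exact optimization. Any group found by a heuristic gives a lower confidence bound through~\eqref{eq:band}, and any relaxation of the maximization gives an upper one.

\subsection{Lower Bounds - Optimality of Both Terms}

\begin{proposition}\label{prop:lower}
Fix $t=1/2$. The following hold with i.i.d.\ records.
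\begin{enumerate}
\item[(i)] Let $1\le k\le K$ and $p\in[0,1/3]$. There are a score and two populations, the first with $\Phi_k(t)=p$, such that every estimator $T\ge0$ satisfies
\[
\mathbb P\Big\{\big|\sqrt T-\sqrt{\Phi_k(t)}\big|\ge\frac1{10\sqrt k}\Big\}\ge\frac14
\]
under one of them.
\item[(ii)] Let $k\le K/2$ and $k^{-1/2}\le\gamma\le1/40$. There are a score and a population for which the following has probability at least $0.9$. The dataset contains a subset $S$ with $k\le|S|\le2k$ and empirical FAR zero, while every population group of size between $(1-\gamma)|S|$ and $(1+\gamma)|S|$ has FAR at least $1/(901\gamma k)$.
\end{enumerate}
\end{proposition}

The proof is in~\ref{app:lower}. Part (i) shows that no estimator improves on~\eqref{eq:band} by more than logarithmic factors. Part (ii) shows that the term $1/(\gamma k)$ in Theorem~\ref{thm:main} is necessary. For a selected group, the relative error on the size times the error on the FAR cannot in general be of smaller order than $1/k$.

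\section{Graph Property Testing - Applications}\label{sec:graphs}

At a fixed threshold, false matches form a graph. Conversely, any simple graph on a vertex set $V$ fits our framework. Take $P$ uniform on $V$, let a record consist of two copies of a vertex, let $s$ be the adjacency function and let $t=1/2$.

For $\rho|V|$ an integer, let $J_\rho$ be the least number of edges inside a set of $\rho|V|$ vertices, divided by $|V|^2$. Let $D_M$ be the least number of monochromatic edges in an $M$-coloring, divided by $|V|^2$. These are the distances to having an independent set of relative size $\rho$ and to being $M$-colorable. Their empirical versions depend only on the sampled subgraph:
\[
\widehat J_\rho=\min_{P_K(f)=\rho}\widehat e(f),\qquad
\widehat D_M=\min_{f_1+\cdots+f_M=1}\sum_{a=1}^M\widehat e(f_a),
\]
where the minima are over groups and $\widehat e(f)=(2K^2)^{-1}\sum_{i,j}s(Z_i,Z_j)f(Z_i)f(Z_j)$.

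\begin{corollary}\label{cor:graphs}{\sc (Fully tolerant testing)}
For every graph, with probability at least $2/3$, simultaneously for all $\rho$ and $M$,
\[
|\widehat J_\rho-J_\rho|\le C\sqrt{\frac{\rho^3\log^5K}{K}},\qquad
\Big|\sqrt{\widehat D_M}-\sqrt{D_M}\Big|\le C\sqrt{\frac{\log^5K}{K}} .
\]
\end{corollary}

The proof is in~\ref{app:graphs}. In the nontrivial range $\varepsilon\le\rho^2/2$, the first bound estimates $J_\rho$ within $\varepsilon$ from $O(\rho^3\varepsilon^{-2}\log^5(1/\varepsilon))$ vertices. Hence distance at most $\varepsilon_1$ can be distinguished from distance at least $\varepsilon_2$, for any $\varepsilon_1<\varepsilon_2$, with $\widetilde O(\rho^3/(\varepsilon_2-\varepsilon_1)^2)$ vertices. This removes the multiplicative gap required by \citet{Seth}. At $\varepsilon_1=0$ it matches the lower bound of \citet{FLS} up to logarithms.

By the second bound, if $D_M\ge\varepsilon$, then a sample of $O(\varepsilon^{-1}\log^5(1/\varepsilon))$ vertices fails to be $M$-colorable with probability at least $2/3$. This sample size does not depend on $M$, whereas that of \citet{BS} is $\widetilde O(M/\varepsilon)$. Order $1/\varepsilon$ is necessary already for fixed $M$ \citep{AK}. The sample complexity asked for in \citet[Problem 2.8]{GS} is thus $1/\varepsilon$ up to logarithmic factors, in the worst case over the number of colors.

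\section{Conclusion}

The groups on which a similarity score is audited need not be labelled, chosen in advance or restricted in complexity. Every partition of the dataset has a counterpart in the population and conversely, with errors that are optimal up to logarithms for small groups and small rates.

The result has two limitations. We have not optimized the constants or the powers of the logarithm, so the bands identify the rate of uncertainty but are not numerically sharp on current benchmarks. Also, the transferred group is only shown to exist, and it may reflect acquisition conditions as well as demographic traits. Upper confidence bounds therefore cover every demographic group of the stated size, while the group behind a lower confidence bound still has to be interpreted.

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(2003)]{AVKK} N.~Alon, W.~Fernandez de la Vega, R.~Kannan and M.~Karpinski. Random sampling and approximation of MAX-CSPs. \emph{J. Comput. Syst. Sci.}, 67, 2003.
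\bibitem[Alon and Krivelevich(2002)]{AK} N.~Alon and M.~Krivelevich. Testing $k$-colorability. \emph{SIAM J. Discrete Math.}, 15, 2002.
\bibitem[Audibert and Bousquet(2007)]{AB} J.-Y. Audibert and O.~Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{JMLR}, 8, 2007.
\bibitem[Bei and Wu(2026)]{BW} X.~Bei and W.~Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.
\bibitem[Bender and Krauthgamer(2026)]{BK} I.~Bender and R.~Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
\bibitem[Blais and Seth(2023)]{BS} E.~Blais and C.~Seth. Testing graph properties with the container method. \emph{FOCS}, 2023.
\bibitem[Catoni(2007)]{Catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes, 2007.
\bibitem[Cherian and Cand\`es(2024)]{Cherian} J.~Cherian and E.~Cand\`es. Statistical inference for fairness auditing. \emph{JMLR}, 25, 2024.
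\bibitem[Conti and Cl\'emen\c{c}on(2024)]{CC} J.-R. Conti and S.~Cl\'emen\c{c}on. Assessing uncertainty in similarity scoring: performance \& fairness in face recognition. \emph{ICLR}, 2024. arXiv:2211.07245.
\bibitem[Fan(1953)]{Fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.
\bibitem[Feige et~al.(2004)]{FLS} U.~Feige, M.~Langberg and G.~Schechtman. Graphs with tiny vector chromatic numbers and huge chromatic numbers. \emph{SIAM J. Comput.}, 33, 2004.
\bibitem[Fogliato et~al.(2023)]{FPP} R.~Fogliato, P.~Patil and P.~Perona. Confidence intervals for error rates in 1:1 matching tasks. arXiv:2306.01198, 2023.
\bibitem[Gishboliner and Shapira(2025)]{GS} L.~Gishboliner and A.~Shapira. Polynomial property testing. arXiv:2508.16878, 2025.
\bibitem[Goldreich et~al.(1998)]{GGR} O.~Goldreich, S.~Goldwasser and D.~Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 45, 1998.
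\bibitem[Gowers(2010)]{Gowers} W.~T. Gowers. Decompositions, approximate structure, transference, and the Hahn--Banach theorem. \emph{Bull. London Math. Soc.}, 42, 2010.
\bibitem[Hashimoto et~al.(2018)]{Hashimoto} T.~Hashimoto, M.~Srivastava, H.~Namkoong and P.~Liang. Fairness without demographics in repeated loss minimization. \emph{ICML}, 2018.
\bibitem[He(2026)]{He} S.~He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.
\bibitem[Kearns et~al.(2018)]{KNRW} M.~Kearns, S.~Neel, A.~Roth and Z.~S. Wu. Preventing fairness gerrymandering. \emph{ICML}, 2018.
\bibitem[Koltchinskii and Panchenko(2005)]{KP} V.~Koltchinskii and D.~Panchenko. Complexities of convex combinations and bounding the generalization error in classification. \emph{Ann. Statist.}, 33, 2005.
\bibitem[Reingold et~al.(2008)]{RTTV} O.~Reingold, L.~Trevisan, M.~Tulsiani and S.~Vadhan. Dense subsets of pseudorandom sets. \emph{FOCS}, 2008.
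\bibitem[Schapire et~al.(1998)]{SFBL} R.~Schapire, Y.~Freund, P.~Bartlett and W.~S. Lee. Boosting the margin. \emph{Ann. Statist.}, 26, 1998.
\bibitem[Seth(2025)]{Seth} C.~Seth. A tolerant independent set tester. arXiv:2503.21441, 2025.
\bibitem[Shapira and Stagni(2024)]{SS} A.~Shapira and H.~Stagni. A tight bound for testing partition properties. \emph{SODA}, 2024.
\bibitem[Srebro et~al.(2010)]{SST} N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
\end{thebibliography}

\appendix
\section{Technical Details}\label{app}

\subsection{Proof of Theorem~\ref{thm:counts} - Transfer of Counts}\label{app:counts}

{\bf Notation.} Put $I=\lceil\log_2K\rceil+1$ and $\ell=3\log K$. Then $2\le I\le C\ell$ and $K\le2^{I-1}<2K$. Rounding $\gamma$ down to a power of two only changes constants, so we assume $\gamma\in\{2^{-1},\ldots,2^{-I}\}$. Given $\gamma$ and $M$, let
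\[
\mathcal T=\{0\}\cup\{\pm\gamma2^{-i}:0\le i\le I\},\qquad \Omega=\Z^d\times\cH\times[M]\times\mathcal T .
\]
Let $\#$ be the counting measure on the last three factors. Let $\Pi$ be the set of probability measures $\pi$ on $\Omega$ with $\pi\le\nu^{\otimes d}\otimes\#$. This set is convex and depends on the data.

For a probability measure $\pi$ on $\Omega$, $a\in[M]$ and $\theta\in[-1,1]$, define
\begin{align*}
u^\theta_a(z)&=\int\mathbb I\{a'=a\}\,(\tau+\theta\tau^2)\,H(z,y)\,d\pi(y,H,a',\tau),\\
v_a(z)&=\int\mathbb I\{a'=a\}\,\tau^2\,H(z,y)\,d\pi(y,H,a',\tau).
\end{align*}
Let $w^\theta=\max_au_a^\theta$, so that $|w^\theta|\le2\gamma\le1$. Let $v_*^\theta(z)=v_a(z)$, where $a$ is the first index attaining this maximum at $z$. Finally, set
\[
U^\theta=v_*^\theta+\gamma|w^\theta|+1/K .
\]
Since $u_a^{\theta'}=u_a^\theta+(\theta'-\theta)v_a$, we have
\begin{equation}\label{eq:slope}
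w^{\theta'}\ge w^\theta+(\theta'-\theta)v^\theta_*\ge w^\theta\qquad\text{for }\theta'\ge\theta .
\end{equation}
We write $\E_\pi$ for expectation over independent draws $\omega_1,\omega_2,\ldots$ from $\pi$, with the data held fixed.

\begin{lemma}\label{lem:dev}
Let $N=(3K)^d|\cH|K(2I+3)$. Fix $\gamma$, $M$, an integer $q\ge1$, $\lambda\in\mathbb R$ and a bounded measurable $\xi:\Omega^q\times\Z\to\mathbb R$. With probability at least $1-\delta'$, every $\pi\in\Pi$ satisfies
\[
\lambda K(P_K-P)(\E_\pi\xi)-\lambda^2\nu(\E_\pi\xi^2)\le q\log N+\log(1/\delta').
\]
\end{lemma}

\begin{proof}
Let $(Z'_i)$ be an independent copy of $(Z_i)$, with empirical measure $P'_K$. The measure $Q=(\nu+KP_K')^{\otimes d}\otimes\#$ has mass at most $N$, and $\pi\le Q$ for all $\pi\in\Pi$. For $\omega\in\Omega^q$, put $\xi_i=\xi(\omega,Z_i)$, $\xi'_i=\xi(\omega,Z_i')$ and
\[
Y(\omega)=\sum_{i=1}^K\big[\lambda(\xi_i-\xi_i')-\lambda^2(\xi_i^2+\xi_i'^2)\big].
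\]
The left-hand side in the lemma equals $\E[\E_\pi Y\mid\mathcal D]$. By Jensen's inequality, its exponential is at most
\[
G=\E\Big[\int e^{Y}\,dQ^{\otimes q}\ \Big|\ \mathcal D\Big],
\]
which does not depend on $\pi$.

Exchanging $Z_i$ and $Z_i'$ for any set of indices preserves both the joint law and $Q$. For fixed $\omega$, the average of $e^{Y(\omega)}$ over the $2^K$ exchanges is
\[
\prod_{i=1}^K\cosh\big(\lambda(\xi_i-\xi'_i)\big)\,e^{-\lambda^2(\xi_i^2+\xi_i'^2)}\le1,
\]
because $\cosh x\le e^{x^2/2}$. Hence $\E G\le N^q$, and Markov's inequality concludes.
\end{proof}

\begin{lemma}\label{lem:approx}
Fix $\gamma$, $M$ and $\theta$. For $0\le j<I$ there is a measurable function $W_j:\Omega^{2^j}\times\Z\to[-1,1]$, depending neither on $\pi$ nor on the data, such that for all $\pi$ and $z$,
\begin{equation}\label{eq:approx}
\E_\pi\big(W_j(\omega_1,\ldots,\omega_{2^j},z)-w^\theta(z)\big)^2\le C\ell\,2^{-j}\,U^\theta(z).
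\end{equation}
The bound also holds for $j=-1$ with $W_{-1}=0$.
\end{lemma}

\begin{proof}
We drop $\theta$ and $z$ from the notation. The case $j=-1$ follows from $w^2\le2\gamma|w|$. For $j\ge0$, put $q=2^j$ and $\Delta=\gamma\ell/q$. Define $\hat u_a$ and $\hat v_a$ like $u_a$ and $v_a$, with $\pi$ replaced by the empirical measure of $\omega_1,\ldots,\omega_q$.

The summands of $\hat u_a$ are bounded by $2\gamma$ in absolute value and have second moment at most $4v_a$. Those of $\hat v_a$ lie in $[0,\gamma^2]$ and have second moment at most $\gamma^2v_a$. By Bernstein's inequality, outside an event of probability at most $4Me^{-\ell}\le4/K^2$, we have for all $a$
\[
|\hat u_a-u_a|\le C\big(\sqrt{\ell v_a/q}+\Delta\big),\qquad
|\hat v_a-v_a|\le C\gamma\big(\sqrt{\ell v_a/q}+\Delta\big).
\]
The second inequality gives $|\sqrt{\hat v_a}-\sqrt{v_a}|\le C\gamma\sqrt{\ell/q}$. Thus $\sqrt{\ell\hat v_a/q}$ and $\sqrt{\ell v_a/q}$ differ by at most $C\Delta$. Set
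\[
\underline w=\max_a\Big\{\hat u_a-C_3\big(\sqrt{\ell\hat v_a/q}+\Delta\big)\Big\},\qquad\sigma=\sqrt{\ell v_*/q}.
\]
For $C_3$ large enough, on the good event each term of this maximum is at most the corresponding $u_a$. For a lower bound on $\underline w$, keep only the index that defines $v_*$. This gives
\[
w-C_4(\sigma+\Delta)\le\underline w\le w .
\]

Define $W_j=0$ if $|\underline w|\le(2C_4+1)\Delta$. Otherwise, let $W_j$ be the projection of $\underline w$ onto $[-1,1]$. On the good event there are two cases.
\begin{itemize}
\item If $|w|\vee\sigma\le\Delta$, then $W_j=0$, and $(W_j-w)^2=w^2\le\Delta|w|$.
\item If $|w|\vee\sigma>\Delta$, then $\Delta^2\le\Delta|w|+\sigma^2$. Also $|W_j-w|\le C_4(\sigma+\Delta)+(2C_4+1)\Delta$.
\end{itemize}
In both cases,
\[
(W_j-w)^2\le C(\sigma^2+\Delta|w|)=C(\ell/q)(v_*+\gamma|w|).
\]
The bad event contributes at most $16/K^2\le32/(qK)$ to the expectation.
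\end{proof}

\begin{lemma}\label{lem:key}
Let $\psi(x)=x+\gamma|x|$. There is a number $\Lambda_0$ with
\[
1\le\Lambda_0\le C\ell^4\log(K^{d+1}|\cH|/\delta)
\]
such that, with probability at least $1-\delta$, for all $\gamma$, $M$ and $\pi\in\Pi$, and both orders of $(\mu,\mu')$,
\[
\mu(w^{-1})\le\mu'\big(\psi(w^{1})\big)+\Lambda_0 .
\]
Here $w^{-1}$ and $w^1$ denote $w^\theta$ at $\theta=-1$ and $\theta=1$.
\end{lemma}

\begin{proof}
\emph{Step 1: chaining.} Let $\theta_i=-1+2i/I$ for $0\le i\le I$. Let $\varphi(x)=x+\gamma|x|/2$, which is $2$-Lipschitz and vanishes at $0$. For $\theta=\theta_i$ with $i<I$, and for $0\le j<I$, put
\[
\xi^{(j)}=\varphi(W_j)-\varphi(W_{j-1}),
\]
a function of $\omega_1,\ldots,\omega_{2^j}$ and $z$. By~\eqref{eq:approx}, $\E_\pi(\xi^{(j)})^2\le C\ell2^{-j}U^\theta$.

Let $\eta>0$ be a deterministic number, chosen below. Apply Lemma~\ref{lem:dev} to $\xi^{(j)}$ with $q=2^j$ and $\lambda=\pm2^j\eta$. There are at most $2KI^3$ choices of $M$, $\gamma$, $i$, $j$ and the sign. Put $L=\log(2KI^3N/\delta)$. By a union bound, with probability at least $1-\delta$, for all these choices and all $\pi\in\Pi$,
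\[
\big|(\mu-\mu')(\E_\pi\xi^{(j)})\big|\le C\eta\ell\,\nu(U^\theta)+L/\eta .
\]
The sum of the $\xi^{(j)}$ is $\varphi(W_{I-1})$. Since $2^{I-1}\ge K$, \eqref{eq:approx} gives the pointwise bound
\[
\big|\varphi(w^\theta)-\E_\pi\varphi(W_{I-1})\big|\le C\sqrt{\ell U^\theta/K}\le C\eta\ell U^\theta+\frac1{\eta K}.
\]
Integrate this against $\nu=\mu+\mu'$ and add the $I$ previous bounds. We get
\[
(\mu-\mu')\big(\varphi(w^\theta)\big)\le C_5\eta\ell^2\nu(U^\theta)+C\ell L/\eta .
\]
With $\eta=1/(C_5\ell^2I)$, this yields, for some deterministic $R\le C\ell^4L$,
\begin{equation}\label{eq:chain}
(\mu-\mu')\big(\varphi(w^\theta)\big)\le\frac1I(\mu+\mu')\big(v_*^\theta+\gamma|w^\theta|\big)+R .
\end{equation}

\emph{Step 2: absorbing the variance.} Write $w_i=w^{\theta_i}$. By~\eqref{eq:slope}, $v_*^{\theta_i}/I\le(w_{i+1}-w_i)/2$. Since $1/I\le1/2$, inequality~\eqref{eq:chain} gives
\[
\mu(w_i)\le\mu'\Big(\psi(w_i)+\frac{w_{i+1}-w_i}2\Big)+\frac{\mu(w_{i+1})-\mu(w_i)}2+R .
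\]
The slopes of $\psi$ are at least $1/2$, and $w_i\le w_{i+1}\le w_I$. The function integrated against $\mu'$ is therefore at most $\psi(w_I)$.

Put $x_i=\mu(w_i)-\mu'(\psi(w_I))-R$. We have shown that $x_i\le(x_{i+1}-x_i)/2$, that is, $x_i\le x_{i+1}/3$. Since $x_I\le3K\le3^I$, it follows that $x_0\le1$. This is the claim with $\Lambda_0=R+1$, because $L\le C\log(K^{d+1}|\cH|/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counts}]
We use the following case of the minimax theorem of \citet{Fan}. Let $\mathcal B$ be a compact convex subset of a Hausdorff topological vector space and let $\Pi$ be a convex set. If $\Psi:\mathcal B\times\Pi\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal B}\sup_\Pi\Psi=\sup_\Pi\min_{\mathcal B}\Psi$.

Work on the event of Lemma~\ref{lem:key} and fix $(A_a)$. Let $\mathcal B$ be the set of tuples $B=(B_a)$ of nonnegative measures with $(1-\gamma)\mu'\le\sum_aB_a\le(1+\gamma)\mu'$. When measures are identified with their densities, $\mathcal B$ is convex and weak-$*$ compact in $L^\infty(\mu')^M$. The function
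\[
\Psi(B,\pi)=\sum_{a=1}^M\big[A_a(u_a^{-1})-B_a(u_a^{1})\big],
\]
where the superscripts are values of $\theta$, meets the hypotheses of the minimax theorem.

Fix $\pi$. Since $\sum_aA_a=\mu$, we have $\sum_aA_a(u_a^{-1})\le\mu(w^{-1})$. Choose $B$ by assigning each $z$ to the first index that maximizes $u_a^1(z)$, with density $1+\gamma$ if $w^1(z)\ge0$ and $1-\gamma$ otherwise. Then $\sum_aB_a(u_a^1)=\mu'(\psi(w^1))$, so $\Psi(B,\pi)\le\Lambda_0$ by Lemma~\ref{lem:key}. By the minimax theorem, a single $B\in\mathcal B$ satisfies $\Psi(B,\pi)\le\Lambda_0$ for all $\pi\in\Pi$.

Now let $g=\int H(\cdot,y)\,dc(y)$ be a test function. For $a\in[M]$ and $\tau\in\mathcal T\setminus\{0\}$, the measure
\[
\pi=c\otimes\delta_{(H,a,\tau)}+\big(1-c(\Z^d)\big)P^{\otimes d}\otimes\delta_{(H,a,0)}
\]
belongs to $\Pi$. With $x=A_a(g)$ and $x'=B_a(g)$, we have $\Psi(B,\pi)=\tau(x-x')-\tau^2(x+x')$. Using both signs of $\tau$,
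\[
|x-x'|\le\tau(x+x')+\Lambda_0/\tau\qquad\text{for }\tau=\gamma2^{-i},\ 0\le i\le I .
\]
We may assume $x+x'>0$. Take the largest such $\tau$ not exceeding $\sqrt{\Lambda_0/(x+x')}$. It exists because $x+x'\le3K$. This gives
\[
|x-x'|\le3\sqrt{\Lambda_0(x+x')}+\Lambda_0/\gamma .
\]
Finally, $x+x'=2(x\wedge x')+|x-x'|$ and $3\sqrt{\Lambda_0|x-x'|}\le(|x-x'|+9\Lambda_0)/2$. Therefore
\[
|x-x'|\le\sqrt{72\Lambda_0(x\wedge x')}+7\Lambda_0/\gamma,
\]
which proves~\eqref{eq:counts}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} - Transfer of Attributes}\label{app:main}

{\bf Test functions.} Take $d=3$ and write $y=(y_0,y_1,y_2)$. For $i,j\in[m]$, let $t_{ij}(y)$ be the score between the $i$-th image of $y_1$ and the $j$-th image of $y_2$, using the last image when an index is too large. Let $\cH$ consist of the constant $1$ and the kernels
\[
h_t(z,y_0),\quad h_{t-}(z,y_0),\quad r_t(z),\quad r_{t-}(z),\qquad t=t_{ij}(y),
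\]
where $t-$ denotes a left limit. Then $|\cH|\le4m^2+1$. We choose $C_1$ so that $\Lambda\ge64\Lambda_1$, and we may assume $\Lambda_1\ge1$.

Let $t$ be any score between two images of the dataset. Since $\delta_{Z_i}\le\nu$ for all $i$, the function $r_t$ is a test function. So is $\int h_t(\cdot,y_0)\,dc_0(y_0)$ for every probability measure $c_0\le\nu$. The same holds at $t-$.

{\bf Sizes.} If $\gamma<2/K$, no group has size at least $\Lambda/\gamma^2$, and we take $f'_a=f_a$. Otherwise apply Theorem~\ref{thm:counts} to $A_a=f_a\mu$ with tolerance $\gamma/2$, and put
\[
f_a'=\frac1{1+\gamma/2}\,\frac{dB_a}{d\mu'} .
\]
After modification on a null set, $1-\gamma\le\sum_af_a'\le1$ everywhere. If $k_a\ge\Lambda/\gamma^2$, then~\eqref{eq:counts} with $g=1$ gives
\begin{equation}\label{eq:size}
|B_a(1)-k_a|\le\sqrt{\Lambda_1k_a}+2\Lambda_1/\gamma\le\gamma k_a/2 .
\end{equation}
Hence $(1-\gamma)k_a\le\mu'(f'_a)\le k_a$. Moreover, $k_a$ and $B_a(1)$ are at least $2$. The normalized measures $\bar A_a=A_a/k_a$ and $\bar B_a=B_a/B_a(1)$ are therefore both at most $\nu$.

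{\bf Rates at observed scores.} Let $g$ be a test function, $p=\bar A_a(g)$ and $p'=\bar B_a(g)$. Then
\[
p-p'=\frac{A_a(g)-B_a(g)}{k_a}+p'\,\frac{B_a(1)-k_a}{k_a}.
\]
By~\eqref{eq:counts}, \eqref{eq:size} and $p'\le1$, for every $\kappa\ge4\Lambda_1/k_a$,
\begin{equation}\label{eq:one}
|p-p'|\le\sqrt{\kappa(p\vee p')}+\kappa/\gamma .
\end{equation}
In particular $p\vee p'\le2(p\wedge p')+3\kappa/\gamma$.

Let $t$ be an observed score or the corresponding left limit. Let $k=k_a\wedge k_b\ge\Lambda/\gamma^2$ and $\kappa=4\Lambda_1/k$. Consider
\[
p_0=(\bar A_a\otimes\bar A_b)(h_t),\qquad p_1=(\bar B_a\otimes\bar A_b)(h_t),\qquad p_2=(\bar B_a\otimes\bar B_b)(h_t).
\]
The pair $(p_0,p_1)$ satisfies~\eqref{eq:one}, using group $a$ and $c_0=\bar A_b$. So does $(p_1,p_2)$, using group $b$, $c_0=\bar B_a$ and the symmetry of $h_t$. All three numbers are thus at most $4(p_0\wedge p_2)+9\kappa/\gamma$. It follows that
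\[
|p_0-p_2|\le4\sqrt{\kappa(p_0\wedge p_2)}+8\kappa/\gamma\le\epsilon_{k,\gamma}(p_0\wedge p_2).
\]
This is the claim for the FAR. For the FRR, use the same computation with $k=k_a$, $p_0=\bar A_a(r_t)$ and $p_1=p_2=\bar B_a(r_t)$.

{\bf All thresholds.} The observed scores cut $\mathbb R$ into intervals, closed on the left, on which every dataset rate is constant. On such an interval the corresponding population rate is monotone. It lies between its value at the left endpoint and its left limit at the right endpoint. The claim holds at both, trivially so at $\pm\infty$ where the two rates coincide. For fixed $p$, the set $\{p':p'\approx_{k,\gamma}p\}$ is an interval, so the claim holds for all $t$. \qed

\subsection{Proof of Corollaries~\ref{cor:metrics} and~\ref{cor:bands} - Confidence Regions}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:metrics}]
Let $(f'_a)$ be given by Theorem~\ref{thm:main}. If a rate $p$ of group $a$ satisfies $k_ap\ge\Lambda/\gamma^2$, then $k_a\ge\Lambda/\gamma^2$ and $\epsilon_{k_a,\gamma}(p)\le2\gamma p$. Put $f''_a=f_a'/\sum_bf'_b$. Then $f'_a\le f_a''\le f'_a/(1-\gamma)$, which gives the claim on sizes. This normalization multiplies each rate by a factor between $(1-\gamma)^2$ and $(1-\gamma)^{-2}$. For $\gamma\le1/4$, both $(1-2\gamma)(1-\gamma)^2$ and $(1+2\gamma)(1-\gamma)^{-2}$ lie in $[e^{-6\gamma},e^{6\gamma}]$. Maxima, minima and geometric means of the rates inherit these bounds.
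\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bands}]
Let $\mu(f)\ge k$. Multiplying $f$ by a constant does not change its rates, so assume $\mu(f)=k$. Put $p=\far_f^\mu(t)$. For~\eqref{eq:band}, it suffices to show that
\[
\sqrt{\Phi^{\mu'}_k(t)}\ge\sqrt p-2\sqrt{\Lambda/k}.
\]
This is trivial if $p\le4\Lambda/k$. Otherwise take $\gamma=\sqrt{\Lambda/(kp)}$, so that $\gamma<1/2$ and $k\ge\Lambda/\gamma^2$. Theorem~\ref{thm:main}, applied to $(f,1-f)$, gives a group $f'$ of size in $[(1-\gamma)k,k]$ with FAR at least $(1-2\gamma)p$. Increase $f'$ until its size is $k$. The resulting FAR is at least $(1-\gamma)^2(1-2\gamma)p\ge(1-2\gamma)^2p$. Taking square roots gives the claim.

For~\eqref{eq:rocband}, let $f'$ be the transfer of $f$ at the given $\gamma$. If $\far^{\mu'}_{f'}(t)\le\alpha$, then $\far^\mu_f(t)\le\alpha^+$. Therefore
\[
\roc_f^\mu(\alpha^+)\le\frr^\mu_f(t)\le\big(\frr^{\mu'}_{f'}(t)\big)^+ .
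\]
The map $p\mapsto p^+$ is continuous and increasing. Take the infimum over such $t$, use $\mu'(f')\ge(1-\gamma)k$, and take the supremum over $f$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower} - Lower Bounds}\label{app:lower}

In both examples, a record consists of two copies of one image and scores are $0$ or $1$. Following biometric usage, a \emph{wolf} is a record that matches every record.

{\bf Part (i).} Let a record be a wolf with probability $x^2k/K$, where $0\le x\le1/\sqrt2$, and let there be no other matches. The worst group has size $k$ and contains all the wolves. Hence $\Phi_k(t)=1-(1-x^2)^2$, that is, $\sqrt{\Phi_k(t)}=x\sqrt{2-x^2}$. This function of $x$ has derivative at least $4/5$ on $[0,1/\sqrt2]$.

Choose $x_0<0.43$ so that $\Phi_k(t)=p$, and let $x_1=x_0+1/(4\sqrt k)<1/\sqrt2$. The two values of $\sqrt{\Phi_k(t)}$ differ by at least $1/(5\sqrt k)$. Both wolf probabilities are at most $1/2$. The squared Hellinger distance $\int(\sqrt{dP_0}-\sqrt{dP_1})^2$ between the two laws of a record is thus at most $2(x_1-x_0)^2k/K=1/(8K)$. So the laws of the two datasets are within total variation $8^{-1/2}<1/2$. The two error probabilities of any estimator then sum to more than $1/2$.

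{\bf Part (ii).} We use a disjoint union of complete bipartite graphs, the classical extremal example for counting independent sets (see \citealp{Seth}). Let $q=\lceil900\gamma^2k\rceil$, so that $2\le q\le901\gamma^2k\le k$. There are $2q$ types $(j,+)$ and $(j,-)$, $j\in[q]$, each of probability $k/(qK)$. All remaining records are wolves. Two records that are not wolves match exactly when their types are $(j,+)$ and $(j,-)$ for some $j$.

Let $N_j^\pm$ be the counts of these types in the dataset. Keeping the more frequent type for each $j$ gives a subset with no match, of size $F=\sum_j(N_j^+\vee N_j^-)$. The difference $X_j=N_j^+-N_j^-$ satisfies $\E X_j^2=v:=2k/q\ge2$ and $\E X_j^4\le v+3v^2\le4v^2$. By H\"older's inequality, $\E|X_j|\ge\sqrt v/2$. Thus
\[
\E F=k+\frac12\sum_j\E|X_j|\ge k+\frac{\sqrt{2kq}}4\ge k+10\gamma k .
\]
Deleting a record changes $F$ by at most $1$, and does not change it if the record is a wolf. The Efron--Stein inequality gives $\mathrm{Var}\,F\le2k$. By Chebyshev's inequality, $F\ge(1+5\gamma)k$ with probability at least $1-2/25$. On this event, since $\gamma k\ge1$, there is a subset $S$ with no match and $|S|=\lceil(1+4\gamma)k\rceil$.

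Consider a population group whose size $n$ is between $(1-\gamma)|S|$ and $(1+\gamma)|S|$. Then $(1+2\gamma)k\le n\le2k$. Let $n_j^\pm\le k/q$ be its mass on type $(j,\pm)$, and let $n_0$ be its mass on wolves. From $(k/q-n_j^+)(k/q-n_j^-)\ge0$ we get $n_j^+n_j^-\ge(k/q)(n_j^++n_j^--k/q)$. Therefore
\[
n^2\,\far\ge2\sum_jn_j^+n_j^-+n_0n\ge\frac{2k}q(n-n_0-k)+n_0n\ge\frac{2k}q(n-k)\ge\frac{4\gamma k^2}q .
\]
Its FAR is at least $\gamma/q\ge1/(901\gamma k)$. \qed

\subsection{Proof of Corollary~\ref{cor:graphs} - Fully Tolerant Testing}\label{app:graphs}

We use Theorem~\ref{thm:main} with $m=2$, and Theorem~\ref{thm:counts} with $d=1$ and $\cH=\{s\}$. Take $\delta=1/6$ in both. Then $\Lambda\vee\Lambda_1\le C\log^5K$.

{\bf Independent sets.} The adjacency matrix is nonnegative with zero diagonal. Its quadratic form is therefore concave along any direction that moves weight from one vertex to another. Its minimum over weights in $[0,1]^V$ with sum $\rho|V|$ is thus attained at a set. So, with $k=\rho K$, the quantities $J_\rho$ and $\widehat J_\rho$ equal $\rho^2/2$ times the least FAR of a group of size $k$, in the population and the dataset respectively.

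Let $\gamma=\sqrt{\Lambda/k}$. We claim that these two least values differ by at most $4\gamma$. This is trivial if $\gamma>1/2$. Otherwise, Theorem~\ref{thm:main} transfers a minimizing group with FAR $p$ to a group of size $k'\in[(1-\gamma)k,k]$ with FAR at most $p+2\gamma$. Increasing its size to $k$ adds at most $(k^2-k'^2)/k^2\le2\gamma$ to the FAR. This works in both directions and proves the claim. Hence $|\widehat J_\rho-J_\rho|\le2\sqrt{\Lambda\rho^3/K}$.

{\bf Colorability.} Coloring vertices independently according to an attribute shows that fractional colorings do not lower $D_M$. If $M>K$, the uniform attribute shows that $D_M$ and $\widehat D_M$ are at most $1/K$, and the bound holds. So assume $M\le K$. Let $D$ and $D'$ be the values under $\mu$ and $\mu'$.

Let $(A_a)$ be an optimal decomposition of $\mu$, and let $(B_a)$ be given by Theorem~\ref{thm:counts} at a tolerance $\gamma$. The right-hand side of~\eqref{eq:counts} is at most $\gamma A_a(g)+2\Lambda_1/\gamma$. The measures $c=A_a/(A_a(1)+1)$ and $c=B_a/(B_a(1)+2)$ both define test functions. They give
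\begin{align*}
(B_a\otimes A_a)(s)&\le(1+\gamma)(A_a\otimes A_a)(s)+2\Lambda_1(A_a(1)+1)/\gamma,\\
(B_a\otimes B_a)(s)&\le(1+\gamma)(A_a\otimes B_a)(s)+2\Lambda_1(B_a(1)+2)/\gamma .
\end{align*}
Using the symmetry of $s$ and summing over $a$,
\[
\sum_a(B_a\otimes B_a)(s)\le2(1+\gamma)^2K^2D+13\Lambda_1K/\gamma .
\]
The densities $f'_a=dB_a/d(\sum_bB_b)$ form an attribute, and $f_a'\mu'\le B_a/(1-\gamma)$. Therefore
\[
D'\le(1+16\gamma)D+\frac{26\Lambda_1}{\gamma K}.
\]
Take $\gamma=\frac12\wedge\sqrt{\Lambda_1/(KD)}$, with $\gamma=1/2$ if $D=0$. This value is at least $1/K$, and it gives $\sqrt{D'}\le\sqrt D+21\sqrt{\Lambda_1/K}$. Exchanging $\mu$ and $\mu'$ completes the proof. \qed

\end{document}
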